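# Tight Ratio–Budget Trade-offs for Subset Selection with Non-Submodular Costs of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximizing a monotone function $f$ on $n$ items, with submodularity ratio $\alpha_f$, subject to a budget $B$ on a monotone cost that need be neither submodular nor supermodular. The evolutionary algorithm EAMC guarantees the ratio $(\alpha_f/2)(1-e^{-\alpha_f})$ against the optimum for a reduced budget. We give a new anytime algorithm, EARB, and matching query lower bounds for costs whose submodularity ratio and curvature satisfy given bounds. With an exact cost oracle, the best ratio attainable with polynomially many queries against the true optimum is $1-e^{-\alpha_f\tau}$, for an explicit function $\tau$ of these bounds. EARB attains it in $O(n^5\log^2 n)$ expected evaluations. We also determine the best ratio against every fixed fraction of the budget. If the oracle may overestimate by a constant factor $\psi>1$, we determine the best ratio for all fractions up to $1/\psi$, and within a factor of two for the others. In general the two answers do not meet as $\psi\to1$. For every fixed fraction below one, the transition occurs at relative error of order $1/K_c$, where $K_c$ is the largest size of a feasible set.

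## Introduction

Subset selection asks for the most valuable subset of a ground set $V$ that a limited budget can pay for. Its general form is

$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)\le B, \tag{1}$$

where $f$ and $c$ are monotone. For submodular $f$ and $c(X)=|X|$, the greedy ratio $1-1/e$ is optimal (Nemhauser, Wolsey, and Fisher 1978; Nemhauser and Wolsey 1978).

For linear costs, partial enumeration gives the same ratio (Khuller, Moss, and Naor 1999; Sviridenko 2004). The number of queries has since been reduced to $O(n^4)$ (Feldman, Nutov, and Shoham 2020; Kulik, Schwartz, and Shachnai 2021) and then to $O(n^2)$ (Jiang et al. 2026). Evolutionary algorithms (EAs) reach $1/2$ (Zhu, Basu, and Pavan 2024) and $0.6174$ (Liu and Qian 2025) in this setting.

Non-linear costs are less well understood. For submodular $f$ and $c$, curvature-dependent bounds were given by Iyer and Bilmes (2013) and Padmanabhan et al. (2023). For submodular $f$ and supermodular $c$, Srivastava and Teng (2026) obtained $1-e^{-(1-\gamma)}$ with a set that may exceed the budget, where $\gamma$ is a set-wise curvature. Ye et al. (2023) bounded the greedy ratio for Eq. (1) through the largest variation of an item's marginal cost. They allow a weaker notion of submodularity ratio than ours, and their bound for the greedy-plus-singleton rule carries a leading factor of at most $1/2$.

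For the general problem, the generalized greedy algorithm and POMC (Zhang and Vorobeychik 2016; Qian et al. 2017), EAMC (Bian et al. 2020) and FPOMC (Bian et al. 2021) all guarantee $(\alpha_f/2)(1-e^{-\alpha_f})$. This ratio refers to the optimum for a budget that can be far below $B$. It leaves open how much of the loss, in the ratio or in the budget, is necessary.

In this paper, we answer this question in the value oracle model. Suppose that $c$ has submodularity ratio at least $a>0$, generalized curvature at most $1-b<1$, and total curvature at most $\kappa$. Let

$$\lambda=\max\{b,\ a(1-\kappa)\},\qquad \theta=a\lambda. \tag{2}$$

We may assume $\theta\le b$. Define $\tau(\sigma)>0$ by

$$\Phi(\tau(\sigma))=\theta/\sigma,\qquad\text{where}\quad \Phi(t)=t-(b-\theta)(1-e^{-t/b}). \tag{3}$$

The algorithm has budget $B$, every single item is affordable, and the benchmark is the optimum for budget $\sigma B$. We propose an anytime algorithm, EARB, and prove the following for fixed parameters.

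- **Exact costs.** For every $\sigma\in(0,1]$, the best ratio attainable with polynomially many queries is $1-e^{-\alpha_f\tau(\sigma)}$. For the true optimum, $\sqrt{b\theta}\le\tau(1)\le\sqrt{2b\theta}$. Bounding each marginal cost separately gives only the exponent $\alpha_f\theta$.
- **Inexact costs.** If costs may be overestimated by a constant factor $\psi>1$, the best ratio is $1-e^{-\alpha_f\theta/(\psi\sigma)}$ for $\sigma\le1/\psi$. For $1/\psi<\sigma\le1$, it lies between this value and half of it.
- **The transition.** For $\sigma<1$, the first ratio survives asymptotically under relative errors $o(1/K_c)$. Errors $\omega(1/K_c)$ reduce it to at most $1-e^{-\alpha_f\theta/\sigma}$, which is strictly smaller whenever $\theta<b$.

For example, take $\alpha_f=1$, $a=0.1$, $b=0.8$ and $\kappa=1$. The best ratio against the true optimum is about $0.269$ with exact costs, and at most $0.077$ with any constant relative error.

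EARB does not use $\alpha_f$. It uses the cost parameters, although for exact costs and $\sigma=1$ they can be guessed at a polynomial price. The optimal ratios take more time than the $O(n^3)$ bound of EAMC. A parameter-free version of EARB meets the guarantee of EAMC in $O(n^2\log n)$ expected evaluations, and exceeds it when $\alpha_f<1$.

## Preliminaries

All set functions vanish on $\emptyset$, and $n=|V|\ge2$. We write $X+v$ for $X\cup\{v\}$ and $h(v\mid X)$ for $h(X+v)-h(X)$.

**Definition 1** (Submodularity Ratio (Zhang and Vorobeychik 2016))**.** *For monotone $h$, $\alpha_h$ is the largest $\alpha\in[0,1]$ such that $\alpha\,h(v\mid Z)\le h(v\mid X)$ for all $X\subseteq Z$ and $v\notin Z$.*

**Definition 2** (Curvatures (Conforti and Cornuéjols 1984; Bian et al. 2017))**.** *The total curvature of $c$ is $\kappa_c=1-\min_v c(v\mid V\setminus\{v\})/c(\{v\})$. Its generalized curvature is $1-\beta_c$, where $\beta_c$ is the largest $\beta\in[0,1]$ such that $c(v\mid Z)\ge\beta\,c(v\mid X)$ for all $X\subseteq Z$ and $v\notin Z$.*

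**Definition 3** (The General Problem)**.** *Let $f$ and $c$ be monotone. Given $B$, an oracle for $f$, and an oracle for a function $\hat c$ with $c\le\hat c\le\psi c$, find a set $X$ with $c(X)\le B$ that maximizes $f$.*

The oracle is *exact* if $\psi=1$. It need not be monotone unless we say so. A set is *feasible* if $c(X)\le B$. Let

$$\mathrm{OPT}_\sigma=\max\{f(X)\mid c(X)\le\sigma B\},\qquad K_c=\max\{|X|\mid c(X)\le B\}.$$

Following Bian et al. (2020), we assume $\hat c(\{v\})\le B$ for all $v$. We also assume $c(\{v\})>0$ and $\alpha_f>0$. The running time $T$ counts evaluated solutions, and arithmetic on reals is exact.

**Definition 4** (Cost Class)**.** *Let $a,b\in(0,1]$ and $\kappa$ satisfy $0\le a(1-\kappa)\le1$ and $b\ge a^2(1-\kappa)$. The class $\mathcal C(a,b,\kappa)$ consists of the monotone costs with $\alpha_c\ge a$, $\beta_c\ge b$ and $\kappa_c\le\kappa$.*

The condition on $b$ loses nothing. Indeed, for $X\subseteq Z$ and $v\notin Z$,

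$$c(v\mid Z)\ge a\,c(v\mid V\setminus\{v\})\ge a(1-\kappa)\,c(\{v\})\ge a^2(1-\kappa)\,c(v\mid X).$$

Thus $b=a^2(1-\kappa)$ means that nothing is assumed about $\beta_c$. Similarly, $\kappa=1$ means that nothing is assumed about $\kappa_c$. We always have $ab\le\theta\le b\le\lambda\le1$.

Every $c\in\mathcal C(a,b,\kappa)$ satisfies $\lambda c(\{v\})\le c(v\mid X)\le c(\{v\})/a$. Set $u(v)=\hat c(\{v\})/a$ and $u(X)=\sum_{v\in X}u(v)$. Then

$$(\theta/\psi)\,u(v)\le c(v\mid X)\le u(v)\qquad(v\notin X). \tag{4}$$

The derivative $\phi(t)=\Phi'(t)=1-(1-\theta/b)e^{-t/b}$ is positive, non-decreasing and concave on $t\ge0$. In particular, $\tau(\sigma)$ is well defined.

## Previous Algorithms

### The Generalized Greedy Algorithm

This algorithm considers items in order of the current ratio $f(v\mid X)/\hat c(v\mid X)$ and adds those that fit. It then compares the result with the best single item. The rule overlooks that an item which is cheap now can make other items expensive later.

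To see the effect, let $a<1$ and take $N$ good items, $N$ decoys and $B=N$. A set with $x$ good items and $y$ decoys costs $x+y+(1/a-1)xy/N$, so $c\in\mathcal C(a,1,1)$. Let $f$ be linear, with value $1$ on good items and $2/(1+(1/a-1)i/N)$ on decoy $i=0,\dots,N-1$.

After $i$ decoys, the next decoy has twice the ratio of any good item. The budget is therefore spent on decoys, and the approximation ratio is at most $2/N+2a\ln(1/a)/(1-a)$. On the same class, we will obtain at least $1-e^{-\sqrt a}$ for submodular $f$.

### The EAMC Algorithm

EAMC stores at most two solutions of each size. One is the best found for $f$, and the other is the best found for $f(X)/(1-e^{-\alpha_f\hat c(X)/B})$. New solutions come from *bit-wise mutation*, which changes the membership of each item independently with probability $1/n$.

**Theorem 1.** *(Bian et al. 2020) For monotone $\hat c$, EAMC with $\mathbb E[T]\le2en^2(n+1)$ finds a feasible $X$ with $f(X)\ge(\alpha_f/2)(1-e^{-\alpha_f})\,\mathrm{OPT}_{\sigma_0}$, where*

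$$\sigma_0=\frac{\alpha_{\hat c}\,\big(1+\alpha_c^2(K_c-1)(1-\kappa_c)\big)}{\psi K_c}.$$

## The EARB Algorithm

EARB is an EA guided by a surrogate for the Remaining Budget. It consists of independent *runs*. Each run draws a seed set $Y$ and a step bound $\eta$ from

$$H=\{1.01^i/n\mid 0\le i\le\lceil\log_{1.01}n\rceil\}.$$

The run uses a surrogate $r=r_{Y,\eta}\ge0$, defined on certain supersets of $Y$ that we call *admissible*. We consider three surrogates.

- The **direct** surrogate is $r(X)=B-\hat c(X)$.
- The **linear** surrogate is $r(X)=B-\hat c(Y)-u(X\setminus Y)$.
- The **distorted** surrogate for the benchmark $\sigma$ is $r(X)=\max\{s\ge0\mid\hat G_X(s)\le B\}$, where $U=\psi\sigma(B-\hat c(Y))/\theta$ and

$$\hat G_X(s)=e^{-s/b}\hat c(X)+(1-e^{-s/b})\big(\hat c(Y)+u(X\setminus Y)\big)+U\big(\Phi(s+\eta)-\Phi(\eta)\big). \tag{5}$$

For the first two, $X\supseteq Y$ is admissible if $r(X)\ge0$. For the third, it is admissible if some such $s$ exists. Surrogates are used only when $\hat c(Y)<B$, so $U>0$ and the maximum is finite. Both $\hat c(X)$ and $\hat c(Y)+u(X\setminus Y)$ are at least $c(X)$. Hence every admissible set is feasible.

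Eq. (5) charges a mixture of the observed cost and the worst-case price $u$. The weight moves towards the observed cost as the budget runs out. The last term reserves budget for the remaining progress $s$, and its shift by $\eta$ pays for steps of finite length.

An offspring $Z$ of a parent $X$ receives the score

$$\mathrm{score}(Z)=\begin{cases}\dfrac{f(Z)-f(X)}{r(X)-r(Z)}&\text{if } r(Z)<r(X),\\[2mm]+\infty&\text{otherwise.}\end{cases}$$

---

**Algorithm 1** EARB Algorithm

**Input**: oracles $f$ and $\hat c$, a budget $B$, and a choice of surrogate
**Output**: a feasible solution
**Process**:

1. Evaluate all singletons, and let $X^*$ be the best one.
2. **while** time remains **do**
3. &emsp;Obtain $Y$ by bit-wise mutation of $\emptyset$, and draw $\eta\in H$ uniformly.
4. &emsp;**if** $\hat c(Y)\le B$ and $f(Y)>f(X^*)$ **then** $X^*=Y$.
5. &emsp;**if** $\hat c(Y)<B$ **then**
6. &emsp;&emsp;Let $X=Y$.
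7. &emsp;&emsp;**repeat**
8. &emsp;&emsp;&emsp;Create $\lceil en\ln(2n)\rceil$ independent bit-wise mutations of $X$.
9. &emsp;&emsp;&emsp;Let $Q$ be the set of admissible offspring $Z$ with $|Z|>|X|$ and $f(Z)\ge f(X)$.
10. &emsp;&emsp;&emsp;**if** $Q\ne\emptyset$ **then** replace $X$ by a member of $Q$ with the largest score.
11. &emsp;&emsp;**until** $Q=\emptyset$
12. &emsp;&emsp;**if** $f(X)>f(X^*)$ **then** $X^*=X$.
13. **return** $X^*$

---

The parents in a run are feasible and grow in size. A run therefore evaluates $O(nK_c\log n)$ solutions.

Several ingredients are borrowed. The seeds are a randomized form of partial enumeration (Khuller, Moss, and Naor 1999; Sviridenko 2004). Linear upper bounds on costs appear in (Iyer and Bilmes 2013). Treating a linear part separately from the remainder is due to Sviridenko, Vondrák, and Ward (2017). Exponentially varying weights come from (Feldman 2021; Harshaw et al. 2019). Here the weights act on the constraint, and each solution determines its own time $s$.

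## Theoretical Analysis

We first identify a property of surrogates that implies an approximation guarantee (Lemmas 1 and 2). We then verify it for the distorted surrogate (Lemma 3), which gives Theorem 2. The other two surrogates are treated afterwards.

**Definition 5** (Tracking)**.** *Let $Y\subseteq O$, $\eta>0$ and $W\ge1$. A surrogate $r$ with seed $Y$ $(\eta,W)$-tracks $O$ if the following holds for every admissible $X$ with $r(X)\ge\eta$. There are numbers $\epsilon_v\ge0$, for $v\in O\setminus X$, with sum at most $W$, such that*

$$\epsilon_v\le\eta\quad\Longrightarrow\quad X+v\text{ is admissible and }r(X+v)\ge r(X)-\epsilon_v.$$

Multiplying $r$ by a positive constant does not change a run, so we may rescale $r$ in the analysis. The next proof caps the gains of the items of $O$. For submodular $f$, the same device appears in (Jiang et al. 2026, Lemma 5).

**Lemma 1.** *Let $\hat c(Y)<B$, let $r$ $(\eta,W)$-track $O$, and put $\alpha=\alpha_f/W$. Suppose that $\nu\ge0$ satisfies $\alpha_f f(v\mid Z)\le\nu$ for all $Z\supseteq Y$ and $v\in O\setminus Z$. With probability at least $1/2$, a run with seed $Y$ and surrogate $r$ ends with a set $X$ such that*

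$$f(O)-f(X)\le\max\Big\{\frac{\nu}{\alpha\eta},\ \big(f(O)-f(Y)\big)e^{-\alpha(r(Y)-\eta)}\Big\}. \tag{6}$$

*Proof.* Let $D(X)=f(O)-f(X)$. Call a parent $X$ *active* if $r(X)\ge\eta$ and $D(X)>\nu/(\alpha\eta)$.

For an active $X$, the set $O\setminus X=\{v_1,\dots,v_m\}$ is non-empty. Put

$$g_i=\alpha_f\,f(v_i\mid X\cup\{v_1,\dots,v_{i-1}\}).$$

Then $g_i\le\min\{\nu,f(v_i\mid X)\}$, and

$$\sum_i g_i\ge\alpha_fD(X)\ge\alpha D(X)\sum_i\epsilon_{v_i}.$$

So some $v=v_i$ has $g_i\ge\alpha D(X)\epsilon_v$. This gives $\epsilon_v\le\nu/(\alpha D(X))<\eta$. By tracking, $X+v$ is admissible and has score at least $\alpha D(X)$.

Suppose $X+v$ is among the offspring. Then the next parent $X'$ satisfies

$$f(X')-f(X)\ge\alpha D(X)\big(r(X)-r(X')\big).$$

This also holds if $r(X')\ge r(X)$, because $f(X')\ge f(X)$. Using $1-x\le e^{-x}$, we obtain $D(X')e^{-\alpha r(X')}\le D(X)e^{-\alpha r(X)}$.

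One mutation produces $X+v$ with probability at least $1/(en)$. A generation therefore misses it with probability at most $1/(2n)$. There are at most $n$ active parents. With probability at least $1/2$, no miss occurs before the first parent that is not active.

That parent has $D(X)\le\nu/(\alpha\eta)$, or else it has $r(X)<\eta$ and $D(X)\le D(Y)e^{-\alpha(r(Y)-r(X))}$. Both cases give Eq. (6). Later generations do not decrease $f$. □

**Lemma 2.** *Let $O\subseteq V$, $t>0$, $\omega\ge0$ and $W\ge1$. Put $\rho=1-e^{-\alpha_ft/W}$ and $\chi=1.01(1+\omega)$. Call $Y\subsetneq O$ good if $\hat c(Y)<B$ and, for every $\eta\in H$, the surrogate $r_{Y,\eta}$ $(\eta,W)$-tracks $O$ and satisfies $r_{Y,\eta}(Y)\ge t-\omega\eta$.*

*(a) Suppose that $\hat c(O)\le B$ and all proper subsets of $O$ are good. For any integer $k\ge\chi e^t$, EARB reaches the value $\rho f(O)$ with $\mathbb E[T]=O(n^{k+1}K_c\log^2n)$.*

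*(b) Suppose that $\emptyset$ is good and $t\le1$. Then EARB reaches $\rho f(O)/(1+\chi)$ with $\mathbb E[T]=O(nK_c\log^2n)$.*

*If the surrogate does not depend on $\eta$ and the conditions hold for all $\eta>0$ with $\omega=0$, then both statements hold with $\chi=1$ and with $\log n$ in place of $\log^2n$.*

*Proof.* Let $\alpha=\alpha_f/W$ and $F=f(O)$, and assume $F>0$. A given pair $(Y,\eta)$ is drawn with probability at least $1/(4n^{|Y|}|H|)$. It suffices to find a pair whose run succeeds with probability at least $1/2$, with $|Y|\le k$ in (a) and $Y=\emptyset$ in (b).

(a) If $|O|\le k$, take $Y=O$. Otherwise let $Y=\{y_1,\dots,y_k\}$, where $y_i$ has the largest marginal gain in $O\setminus Y_{i-1}$ with respect to $Y_{i-1}=\{y_1,\dots,y_{i-1}\}$. For $Z\supseteq Y$, $v\in O\setminus Z$ and every $i$,

$$\alpha_ff(v\mid Z)\le f(v\mid Y_{i-1})\le f(y_i\mid Y_{i-1}).$$

Averaging over $i$ shows that $\nu=f(Y)/k$ is valid in Lemma 1.

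We may assume $f(Y)<\rho F$. Let $\eta^*=\nu e^{\alpha t}/(\alpha F)$. Adding the items of $O\setminus Y$ one at a time gives $n\nu\ge\alpha(F-f(Y))>\alpha e^{-\alpha t}F$, so $\eta^*>1/n$. Also $k\nu<\rho F$, so

$$\eta^*<\frac{e^{\alpha t}-1}{\alpha k}\le\frac{e^t-1}{k}<1.$$

Choose $\eta\in H\cap[\eta^*,1.01\eta^*]$. The first term in Eq. (6) is at most $e^{-\alpha t}F$. The second is at most

$$F\exp\Big(-\frac{k\nu}{F}-\alpha t+\alpha(1+\omega)\eta\Big)\le F\exp\Big(-\alpha t-(k-\chi e^{\alpha t})\frac{\nu}{F}\Big)\le e^{-\alpha t}F.$$

(b) Let $\rho'=\rho/(1+\chi)$. If a singleton has value at least $\rho'F$, line 1 suffices. Otherwise $\nu=\rho'F$ is valid for $Y=\emptyset$, and $\alpha F\le n\nu$.

Put $\eta^*=\rho'/(\alpha(1-\rho'))$. Then $1/n\le\eta^*\le\rho/\alpha\le t\le1$. Choose $\eta$ as in (a). The first term in Eq. (6) is at most $(1-\rho')F$. The same is true of the second, since

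$$(1-\rho)e^{\chi\alpha\eta^*}=(1-\rho')(1-\chi\alpha\eta^*)e^{\chi\alpha\eta^*}\le1-\rho'.$$

For the last statement, apply Lemma 1 with $\eta=\eta^*$. The draw from $H$ is then irrelevant. □

The main step is the next lemma. Its idea is that the items of a feasible set can be expensive at $X$ only to the extent that $X$ was bought below its worst-case price.

**Lemma 3.** *Assume Eq. (4), $\beta_c\ge b$ and $0<\theta\le b\le1$. Suppose that either $\psi=1$, $\sigma\le1$ and $W=1$, or $\psi\sigma<1$ and*

$$W=1+\frac{(\psi-1)K_c}{\psi\sigma(1-\psi\sigma)}. \tag{7}$$

*Let $c(O)\le\sigma B$, $Y\subsetneq O$ and $\eta>0$. Then $\hat c(Y)<B$, and the distorted surrogate $(\eta,W)$-tracks $O$. Moreover, $r(Y)\ge t-\omega\eta$, where $t=\tau(\psi\sigma)$ and $\omega=1-\phi(0)/\phi(t)\in[0,1)$.*

*Proof.* Marginal costs are positive, so $\hat c(Y)\le\psi c(Y)<\psi c(O)\le B$. Since $\psi\sigma\le1$, we have $\psi(c(O)-c(Y))\le\psi\sigma B-\hat c(Y)\le\theta U$. With Eq. (4), this gives

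$$c(O)-c(Y)\le\theta U,\qquad u(O\setminus Y)\le U. \tag{8}$$

For $X\supseteq Y$, define the discount $d(X)=c(Y)+u(X\setminus Y)-c(X)$. By Eq. (4), it is non-negative and non-decreasing in $X$. Using $\beta_c\ge b$, Eq. (4) and Eq. (8) in turn,

$$b\sum_{v\in O\setminus X}c(v\mid X)\le c(O\cup X)-c(X)\le c(O)+u(X\setminus Y)-c(X)\le\theta U+d(X). \tag{9}$$

Let

$$G_X(s)=c(X)+(1-e^{-s/b})d(X)+U\big(\Phi(s+\eta)-\Phi(\eta)\big).$$

Comparison with Eq. (5) shows that $c(X)\le G_X(s)\le\hat G_X(s)$. If $X$ is feasible, then also $\hat G_X(s)\le G_X(s)+(\psi-1)B$. Finally, $G_X'(s)\ge U\phi(0)\ge U\theta$.

*Tracking.* Fix an admissible $X$ with $s=r(X)\ge\eta$, and let $p=e^{-s/b}$. For $v\in O\setminus X$, put

$$m_v=p\,c(v\mid X)+(1-p)u(v),\qquad A=U\phi(s)+\frac{p\,d(X)}{b},\qquad\zeta=\frac{(\psi-1)B}{U\theta}.$$

By Eqs. (8) and (9),

$$\sum_v m_v\le\frac{p(\theta U+d(X))}{b}+(1-p)U=A.$$

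Set $\epsilon_v=m_v/A+\zeta$. Then $\sum_v\epsilon_v\le1+K_c\zeta\le W$. For $\psi>1$, the last step uses $U\theta\ge\psi\sigma(1-\psi\sigma)B$.

Suppose $\epsilon_v\le\eta$, and write $\epsilon=m_v/A$. Direct substitution gives

$$\begin{aligned}G_{X+v}(s-\epsilon)-G_X(s)&=m_v-p(e^{\epsilon/b}-1)\,d(X+v)-U\int_{s+\eta-\epsilon}^{s+\eta}\phi(y)\,dy\\&\le m_v-\frac{\epsilon p\,d(X)}{b}-\epsilon U\phi(s)=0.\end{aligned}$$

The inequality uses $d(X+v)\ge d(X)\ge0$ and $\epsilon\le\eta$. Hence $G_{X+v}(s-\epsilon)\le B$, and $X+v$ is feasible. Since $s-\epsilon_v\ge0$, it follows that

$$\hat G_{X+v}(s-\epsilon_v)\le G_{X+v}(s-\epsilon)-U\theta\zeta+(\psi-1)B\le B.$$

Thus $X+v$ is admissible and $r(X+v)\ge s-\epsilon_v$.

*The initial value.* By concavity, $\phi(t+y)\le\phi(t)+\phi(y)-\phi(0)$ for $y\ge0$. Since $(1-\omega)\phi(t)=\phi(0)$, this implies $(1-\omega)\phi(t+y)\le\phi(y)$. Convexity of $\Phi$ now gives

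$$\Phi(t+(1-\omega)\eta)-\Phi(t)\le(1-\omega)\int_0^\eta\phi(t+y)\,dy\le\Phi(\eta).$$

If $t-\omega\eta\ge0$, we conclude that $\hat G_Y(t-\omega\eta)\le\hat c(Y)+U\Phi(t)=B$. Otherwise the claim follows from $r(Y)\ge0$. □

**Theorem 2.** *For the problem in Definition 3 with $c\in\mathcal C(a,b,\kappa)$, let EARB use the distorted surrogate for $\sigma\in(0,1]$.*

*(1) If $\psi=1$, EARB with $\mathbb E[T]=O(n^{k+1}K_c\log^2n)$ finds a feasible $X$ with*

$$f(X)\ge\big(1-e^{-\alpha_f\tau(\sigma)}\big)\cdot\mathrm{OPT}_\sigma.$$

*Here $k=3$ if $\sigma=1$, and $k=\lceil2.02e^{\tau(\sigma)}\rceil$ otherwise. For $\sigma=1$, it reaches $0.33$ times this value with $\mathbb E[T]=O(nK_c\log^2n)$.*

*(2) If $\psi>1$ and $\psi\sigma<1$, it reaches $(1-e^{-\alpha_f\tau(\psi\sigma)/W})\,\mathrm{OPT}_\sigma$ with $\mathbb E[T]=O(n^{k+1}K_c\log^2n)$. Here $k=\lceil2.02e^{\tau(\psi\sigma)}\rceil$, and $W$ is given by Eq. (7).*

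*Proof.* Let $O$ attain $\mathrm{OPT}_\sigma$. Then $\hat c(O)\le B$, and Lemma 3 allows us to apply Lemma 2 with $\chi\le2.02$. It remains to show that for $\psi=\sigma=1$ we have $\tau(1)\le1$ and $\chi e^{\tau(1)}\le3$.

Write $\tau=\tau(1)$ and $s=\tau/b$. Eq. (3) becomes $(1-s)e^s=1-\theta/b$, so $\tau\le s\le1$. It also gives

$$\phi(\tau)=s,\qquad\phi(0)=\frac{\theta}{b}=\sum_{i\ge2}\frac{(i-1)s^i}{i!}. \tag{10}$$

Hence $1+\omega\le2-s/2-s^2/3-s^3/8$. The tangent bounds $s^2\ge1.6s-0.64$ and $s^3\ge1.92s-1.024$ yield $1+\omega\le2.35-1.28s$ on $[0,1]$. Maximizing over $s$,

$$(1+\omega)e^\tau\le(2.35-1.28s)e^s\le1.28\,e^{1.07/1.28}<2.96. \tag{11}$$

Finally, $1.01\cdot2.96<3$. □

The series in Eq. (10) lies between $s^2/2$ and $s^2$. This proves $\sqrt{b\theta}\le\tau(1)\le\sqrt{2b\theta}$. For fixed $\sigma<1$, the ratio in part (2) tends to the ratio in part (1) as $(\psi-1)K_c\to0$.

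The parameters of $c$ can be hard to compute. With an exact oracle, the slack in Eq. (11) lets us guess them without any loss in the ratio.

**Corollary 1.** *For $\psi=1$, there is a version of EARB that receives no parameter of $f$ or $c$ and has the following guarantee. Whenever $c\in\mathcal C(a,b,\kappa)$, it reaches $(1-e^{-\alpha_f\tau(1)})\,\mathrm{OPT}_1$ with $\mathbb E[T]=O(n^7K_c\log^5n)$.*

*Proof.* Let $\xi=1-1/(2000n)$. Each run draws $a',b',\theta'$ independently and uniformly from the $O(n\log n)$ powers of $\xi$ in $[1/(4n^2),1]$. The run is skipped if $\theta'>b'$. Otherwise it uses these values in the distorted surrogate with $\sigma=1$, and it discards offspring of cost above $B$.

Write $\tau=\tau(1)$. If $\tau\le1/n$, the best singleton has value at least $\alpha_f\mathrm{OPT}_1/n\ge\alpha_f\tau\,\mathrm{OPT}_1$, which suffices. Otherwise $a,b\ge\theta\ge\tau^2/2>1/(2n^2)$. So the grid contains

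$$a'\in[\xi a,a],\qquad b'\in[\xi b,b],\qquad\theta'\in[\xi^2\theta,\xi\theta].$$

These values satisfy $\theta'\le b'$ and $\theta'/a'\le\theta/a$. Hence Lemma 3 applies to them. Denote its values of $t$ and $\omega$ by $\tau'$ and $\omega'$.

The number $\tau$ is the unique root of $t=b(1-e^{-t/b})+\theta e^{-t/b}$. The right side is non-decreasing in $b$ and $\theta$, and hence so is $\tau$. Moreover, $\tau$ is homogeneous of degree one in $(b,\theta)$. Therefore $\tau'\ge\xi^2\tau\ge\tau-0.001/n$.

It follows that $r(Y)\ge\tau-(\omega'+0.001)\eta$ for all $\eta\in H$. By Eq. (11) for the primed values,

$$1.01(1.001+\omega')e^\tau\le1.01\cdot1.001\cdot e^{0.001}\cdot2.96<3.$$

Lemma 2(a) applies with $k=3$, and guessing costs a factor $O(n^3\log^3n)$. □

We next allow oracles of any accuracy.

**Theorem 3.** *For the problem in Definition 3 with $c\in\mathcal C(a,b,\kappa)$, let $\sigma\in(0,1]$ and $t=\theta/(\psi\sigma)$. If $\psi\sigma\le1$, EARB with the linear surrogate finds a feasible $X$ with*

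$$f(X)\ge(1-e^{-\alpha_ft})\cdot\mathrm{OPT}_\sigma$$

*in $\mathbb E[T]=O(n^{\lceil e^t\rceil+1}K_c\log n)$. If $\psi\sigma>1$, it reaches half of this value with $\mathbb E[T]=O(nK_c\log n)$.*

*Proof.* Let $O$ attain $\mathrm{OPT}_\sigma$. For $Y\subsetneq O$, put $U=\psi\sigma(B-\hat c(Y))/\theta$. If $\psi\sigma\le1$, then $\hat c(O)\le B$, $U>0$ and $u(O\setminus Y)\le U$, as in the derivation of Eq. (8). For $Y=\emptyset$, the last two inequalities hold for every $\sigma$, by Eq. (4).

Divide the surrogate by $U$ and take $\epsilon_v=u(v)/U$. The rescaled surrogate $(\eta,1)$-tracks $O$ for every $\eta>0$, and its value at $Y$ is $t$. Now apply Lemma 2 with $\chi=1$, noting that $t<1$ when $\psi\sigma>1$. □

The same argument strengthens Theorem 1 in its own setting, including the case $\kappa_c=1$.

**Corollary 2.** *Let $\hat c$ be monotone, and let*

$$\sigma_1=\frac{\alpha_{\hat c}\,\big(1+\alpha_c(K_c-1)(1-\kappa_c)\big)}{\psi K_c}\ge\sigma_0.$$

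*EARB with the direct surrogate reaches $\frac12(1-e^{-\alpha_f})\mathrm{OPT}_{\sigma_1}$ with $\mathbb E[T]=O(nK_c\log n)$. It reaches $(1-e^{-\alpha_f})\mathrm{OPT}_{\sigma_1}$ with $\mathbb E[T]=O(n^4K_c\log n)$.*

*Proof.* We may assume $\alpha_{\hat c}>0$. Let $O$ attain $\mathrm{OPT}_{\sigma_1}$, and let $\lambda_0=\alpha_c(1-\kappa_c)\in[0,1]$. Since $\sigma_1\le1$, we have $|O|\le K_c$. Adding the most expensive item of $O$ first gives

$$c(O)\ge\Big(\lambda_0+\frac{1-\lambda_0}{K_c}\Big)\sum_{v\in O}c(\{v\}).$$

Thus the weights $w(v)=\hat c(\{v\})/\alpha_{\hat c}$ have total $w(O)\le B$.

Since $\hat c(v\mid X)\le w(v)$, we get $\hat c(O)\le B$ and $0<w(O\setminus Y)\le B-\hat c(Y)$ for all $Y\subsetneq O$. Divide the surrogate by $B-\hat c(Y)$ and take $\epsilon_v=w(v)/(B-\hat c(Y))$. Lemma 2 applies with $t=W=\chi=1$ and $k=3$. □

## Inapproximability

We now prove the matching upper bounds on the ratio. The proof hides a random set, as in (Nemhauser and Wolsey 1978; Svitkina and Fleischer 2011). Harshaw et al. (2019) used this method for weakly submodular objectives, and Iyer and Bilmes (2013) used it for curved submodular costs. Horel and Singer (2016) hid a set behind small errors in the objective. They also showed that greedy selection of $k$ items tolerates such errors when they are small compared with $1/k$.

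**Theorem 4.** *Fix $\alpha,\sigma\in(0,1]$, $\varepsilon>0$ and a class $\mathcal C(a,b,\kappa)$. Consider the instances with $\alpha_f\ge\alpha$ and $c\in\mathcal C(a,b,\kappa)$ in one of the following settings:*

*(1) $\psi=1$, with $t=\tau(\sigma)$;*

*(2) $\psi>1$ is a constant, with $t=\theta/(\psi\sigma)$;*

*(3) $\psi\le1+M(n)/K_c$ for a given function $M(n)\to\infty$, with $t=\theta/\sigma$.*

*No randomized algorithm that makes polynomially many queries and always returns a feasible set achieves expected value $(1-e^{-\alpha t}+\varepsilon)\,\mathrm{OPT}_\sigma$ on all these instances. This holds even if $\hat c$ is monotone and $\alpha_{\hat c}\ge a$.*

*Proof.* Let $N\to\infty$ and $n=N^4$. In cases (1) and (2), put $M(n)=N$. Define

$$\ell=\lceil\min\{M(n),N\}^{1/3}\rceil,\qquad B=(\theta N+2\ell)/\sigma.$$

We build one instance for each set $R$ of $N$ items, and a reference instance for $R=\emptyset$. For $X\subseteq V$, write

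$$x=|X\cap R|,\qquad j=\max\{x-\ell,0\},\qquad z=|X|-j.$$

Adding $v$ to $X$ is *revealing* if $v\in R$ and $x\ge\ell$. A revealing addition increases $j$ by one, and any other addition increases $z$ by one. If adding $v$ is revealing at $X$, it is revealing at every superset of $X$ that omits $v$. A non-revealing addition of an item of $R$ has $j=0$.

*The objective.* Let

$$P_z=(1-\alpha/N)^{\min\{z,N^2\}}-(1-\alpha/N)^{N^2},\qquad f_R(X)=P_0-P_z(1-j/N).$$

A revealing addition gains $P_z/N$, and any other gains $(P_z-P_{z+1})(1-j/N)$. Both expressions are non-negative and non-increasing in $X$. Also $P_z-P_{z+1}\ge\alpha P_z/N$. Hence $f_R$ is monotone with submodularity ratio at least $\alpha$. We have $f_R\le1$, and $f_R(R)=P_0-P_\ell\ell/N=1-o(1)$ when $|R|=N$.

*A template for the cost oracle.* Let $q_0=\theta$. In case (1), set $L=1$ and

$$q_{z+1}=\min\Big\{\lambda,\ q_z+\max\Big\{\frac{1-q_z/b}{N},\ \frac{1-a}{N^2}\Big\}\Big\}.$$

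In cases (2) and (3), set $L=\lceil N/\ell\rceil$ and $q_{z+1}=\min\{\lambda,\ q_z+(1-a)/N^2\}$.

In all cases, $\Delta_z=q_{z+1}-q_z$ is non-negative and non-increasing. Since $\theta/b\ge a$, we have $N\Delta_z\le1-a$. Since $\lambda-\theta\le1-a$, we have $q_z=\lambda$ for $z\ge N^2$. Define

$$h_z=\begin{cases}a&z<L,\\1-N\Delta_z&L\le z<N^2,\\\lambda&z\ge N^2,\end{cases}\qquad\Gamma_R(X)=\sum_{i=0}^{z-1}h_i+jq_z.$$

A revealing addition has marginal $q_z\in[a\lambda,\lambda]$. Any other addition has marginal $h_z+j\Delta_z$, which lies in $[a,1]$ while $z<N^2$. Once $z\ge N^2$, all marginals equal $\lambda$. So no item's marginal can grow by more than a factor $1/a$, and $\Gamma_R$ is monotone with submodularity ratio at least $a$. Its total curvature is $1-\lambda/a\le\kappa$.

The sequence $h_z$ is non-decreasing for $z<N^2$ and then equals $\lambda\ge b$. Hence $\Gamma_\emptyset\in\mathcal C(a,b,\kappa)$.

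*Case (1).* Take $c=\hat c=\Gamma_R$. We check that $\beta_c\ge b$. Non-revealing marginals are non-decreasing in $X$ while $z<N^2$, and then equal $\lambda\ge b$. Revealing marginals are non-decreasing. It remains to show that $q_z\ge bh_z$ for all $z$.

For $z=0$, this is $\theta\ge ab$. For $z\ge N^2$, it is immediate. For the other $z$, it is equivalent to $N\Delta_z\ge1-q_z/b$. This follows from the recursion, because $N(\lambda-q_z)\ge(\lambda-q_z)/b\ge1-q_z/b$ once $N\ge1/b$.

Thus $c\in\mathcal C(a,b,\kappa)$. Also $c(R)\le\ell+Nq_\ell\le\sigma B$.

Next, the map $q\mapsto q+\max\{1-q/b,0\}/N$ is non-decreasing and $1$-Lipschitz. By induction,

$$q_z\le b-(b-\theta)\Big(1-\frac1{bN}\Big)^z+\frac{z}{N^2}.$$

For $z=|X|\le N^2$, we have $\Gamma_\emptyset(X)\ge z-1-N(q_z-\theta)$. For fixed $t'>t$, a set of size $\lceil t'N\rceil$ therefore costs at least $(\Phi(t')-o(1))N>B$. So feasible sets of the reference instance have size at most $(t+o(1))N$.

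*Cases (2) and (3).* Let $\bar h_i$ equal $a$ for $i<L$, $1$ for $L\le i<N^2$, and $\lambda$ for $i\ge N^2$. For $|R|=N$ and $y=|X\setminus R|$, let the true cost be

$$c_R(X)=\sum_{i=0}^{y-1}\bar h_i+a\min\{x,\ell\}+\theta j+(\lambda-\theta)\mathbf 1[x=N].$$

As $X$ grows, the marginal of an item outside $R$ takes the values $a,1,\lambda$ in this order. The marginal of an item of $R$ takes the values $a,\theta,\lambda$. Every ratio of a later value to an earlier one belongs to $\{1,\lambda,\lambda/a,1/a\}\subseteq[b,1/a]$. The ratio of the last value to the first is $\lambda/a$. Hence $c_R\in\mathcal C(a,b,\kappa)$. Also $c_R(R)\le\theta N+\ell+1\le\sigma B$.

Since $z-y=\min\{x,\ell\}$,

$$\Gamma_R(X)-c_R(X)=\sum_{i=0}^{z-1}(h_i-\bar h_i)+j(q_z-\theta)+\sum_{i=y}^{z-1}(\bar h_i-a)-(\lambda-\theta)\mathbf 1[x=N].$$

Here $\Delta_i\le1/N^2$, so the first two terms are each at most $|X|/N$ in absolute value. So is the last. The third vanishes unless $z>L$, and then its absolute value is at most $\ell\le\ell^2|X|/N$. As $c_R(X)\ge\theta|X|$, we obtain

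$$|\Gamma_R(X)-c_R(X)|\le\delta\,c_R(X),\qquad\delta=\frac{3+\ell^2}{\theta N}=o(1).$$

In case (3), choose $\psi=(1+\delta)/(1-\delta)$. In both cases, let $\hat c=\psi\Gamma_R/(1+\delta)$. For large $N$, we have $c_R\le\hat c\le\psi c_R$. In the reference instance, let the true cost and the oracle both be $\psi\Gamma_\emptyset/(1+\delta)$.

All these instances have $K_c\le B/\theta=O(N)$. In case (3), $\psi-1=O(\ell^2/N)=o(M(n)/N)$, so the required bound on $\psi$ holds.

For $|X|\le N^2$, we have $\Gamma_\emptyset(X)\ge(|X|-L)(1-1/N)$, and $L=o(N)$. So feasible sets of the reference instance again have size at most $(t+o(1))N$.

*Indistinguishability.* On a set $X$, the oracles for $R$ agree with the reference oracles if $x\le\ell$. They also agree if $|X|\ge2N^2$, because then $z\ge N^2$. For a fixed smaller $X$ and a uniformly random $R$ of size $N$,

$$\Pr[x>\ell]\le\binom{|X|}{\ell}\Big(\frac Nn\Big)^\ell\le\Big(\frac2N\Big)^\ell.$$

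Since $\ell\to\infty$, this is eventually smaller than any inverse polynomial in $n$.

Fix the random bits of the algorithm and run it on the reference instance. It returns a set $X$ of size at most $(t+o(1))N$. By a union bound, with probability $1-o(1)$ over $R$, the oracles agree on all its queries and on $X$. In that event it returns the same $X$ on the instance for $R$, and

$$f_R(X)=1-(1-\alpha/N)^{|X|}\le1-e^{-\alpha t}+o(1).$$

By averaging, some $R$ gives expected value at most $1-e^{-\alpha t}+o(1)$. For this instance, $\mathrm{OPT}_\sigma\ge f_R(R)=1-o(1)$. □

Theorems 2–4 also determine the largest budget fraction for which the ratio $1-e^{-\alpha_f}$ can be guaranteed on $\mathcal C(a,b,\kappa)$. It is $\theta/\Phi(1)$ for exact costs, and $\theta/\psi$ for constant $\psi>1$.

## Conclusion

For monotone costs with given bounds on the submodularity ratio and curvature, we have determined the best trade-off between the approximation ratio and the benchmark budget. The result covers all $\sigma\le1$ for exact oracles, and all $\sigma\le1/\psi$ for oracles with constant error. EARB attains both trade-offs with no additive loss.

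Two questions remain open. For $1/\psi<\sigma\le1$, our bounds differ by a factor of two. We also do not know whether the optimal ratio against the true optimum can be reached within the $O(n^3)$ evaluations used by EAMC.
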